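\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\Le{\mathcal L}
\def\Ce{\mathcal C}
\def\Ee{\mathcal E}
\def\Fe{\mathcal F}
\def\Ha{\mathcal H}
\def\Ka{\mathcal K}
\def\Pe{\mathcal P}
\def\states{\mathfrak S}
\DeclareMathOperator{\Tr}{Tr}
\def\<{\langle}
\def\>{\rangle}

\begin{document}
\title{A short proof of the randomization criterion for finite dimensional quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Phi$ and $\Psi$ be channels between finite dimensional quantum systems, with a common input. A theorem of Jen\v cov\'a describes the diamond norm distance from $\Phi$ to the post-processings of $\Psi$ in two ways: by the dual of the diamond norm, and by guessing probabilities of ensembles. We prove this theorem from the definitions, with the same constants and the same bounds on the ancilla and the ensembles. One separation lemma, together with the teleportation identity of the original proof, gives all the implications. Neither the theory of base norms nor a separate minimax step is needed.
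\end{abstract}

\section{Introduction}

Blackwell \cite{blackwell} and Le Cam \cite{lecam} related two ways of comparing statistical experiments. One asks how well the data of one experiment can be imitated by randomizing the data of the other. The second asks how much can be lost in a decision problem by using one in place of the other. Le Cam's randomization criterion says that the answers agree.

Quantum versions for exact imitation were found by Shmaya \cite{shmaya} and Buscemi \cite{buscemi}, and Matsumoto \cite{matsumoto} treated approximate imitation using decision problems with quantum outcomes. For channels, Chefles \cite{chefles} showed that $\Phi$ is a post-processing of $\Psi$ exactly when no ensemble on the input and an ancilla is easier to discriminate after $\Phi$ than after $\Psi$. Jen\v cov\'a \cite[Theorem 1]{jencova} obtained the approximate version in finite dimensions, with the error measured in the diamond norm. It is stated below as Theorem~\ref{thm:main}.

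The proof in \cite{jencova} has two layers of convex duality. The first is the theory of base norms \cite{base}, which describes the unit balls of the diamond norm and of its dual by order intervals. From it one derives variational formulas and contractivity properties for the two norms. The second is the minimax theorem, applied to one of these formulas. The more general treatment in \cite{general} has the same two layers, and the approach of \cite{ggpp} to von Neumann algebras uses the duality of operator space tensor norms.

The purpose of this note is to replace both layers by one short argument. We separate a compact convex set from a cone whose definition involves no norm. If the two meet, then
\[
\Phi\le\alpha\circ\Psi+\tfrac\epsilon2\beta
\]
in the completely positive order, for some channels $\alpha$ and $\beta$, and all three conditions of the theorem follow. If they do not meet, the separating hyperplane yields an input state and a measurement that refute all three.

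The ingredients have close precedents, and what is offered here is the way the theorem is deduced. For a single difference of channels, the two cases of Lemma~\ref{lemma:alt} correspond to the dual and primal problems in the semidefinite program of Watrous \cite[Section 4]{watrous}. Gour and Scandolo \cite{gs} used the resulting order inequality to express conversion distances between channels as conic programs. Gutoski \cite{gutoski} proved that one test suffices to distinguish two convex sets of channels. Lemma~\ref{lemma:alt} combines these ideas in one statement, which has a direct proof in the manner of Farkas' lemma. The one step we keep from \cite{jencova} is the teleportation identity, Lemma~\ref{lemma:tele}, and we include its proof. The use of separation and teleportation in this subject goes back to Shmaya \cite{shmaya}.

\section{Notations and preliminaries}

Every Hilbert space $\Ha$ below has finite dimension $d_\Ha$ and a fixed orthonormal basis $\{e_i\}$. We write $B(\Ha)$, $B_h(\Ha)$ and $\states(\Ha)$ for its operators, Hermitian operators and states.

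Besides linear algebra and the Choi representation, we use only the following separation theorem \cite[Section 11]{rockafellar}. \emph{If a nonempty compact convex set in a finite dimensional real vector space is disjoint from a closed convex cone containing $0$, then some linear functional is $\le 0$ on the cone and $>0$ on the set.}

\subsection{Spaces of Hermitian maps}

Let $\Le(\Ha,\Ka)$ be the real vector space of linear maps $B(\Ha)\to B(\Ka)$ that preserve Hermiticity, and let $\Le(\Ha,\Ka)^+$ be the cone of completely positive maps. We write $\phi\le\psi$ if $\psi-\phi$ lies in this cone. The channels, that is, the trace preserving elements of the cone, form a compact convex set $\Ce(\Ha,\Ka)$. The Hilbert--Schmidt adjoint of $\phi$ is $\phi^*$.

Put $X_\Ha=\sum_{i,j}|e_i\>\<e_j|\otimes|e_i\>\<e_j|$. The Choi representation $C(\phi)=(\phi\otimes id)(X_\Ha)$ is an order isomorphism of $\Le(\Ha,\Ka)$ onto $B_h(\Ka\otimes\Ha)$ \cite{choi}. Trace preservation of $\phi$ is equivalent to $\Tr_\Ka C(\phi)=I$, and also to $\Tr_\Ka C(\phi^*)=I$.

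For $\phi\in\Le(\Ha,\Ka)$ and $\gamma\in\Le(\Ka,\Ha)$, the pairing of \cite{jencova} is
\[
\<\phi,\gamma\>=\Tr[X_\Ka\, C(\phi\circ\gamma)]=\Tr[C(\phi^*)C(\gamma)].
\]
The first expression shows that $\<\alpha\circ\psi,\gamma\>=\<\alpha,\psi\circ\gamma\>$. The second shows that every linear functional on $\Le(\Ha,\Ka)$ has the form $\<\cdot,\gamma\>$, and that it is nonnegative on $\Le(\Ha,\Ka)^+$ if and only if $\gamma\ge0$.

\subsection{The diamond norm and its dual}

The two norms are defined by
\[
\|\phi\|_\diamond=\max_{\rho\in\states(\Ha\otimes\Ha)}\|(\phi\otimes id)(\rho)\|_1,
\qquad
\|\gamma\|^\diamond=\max_{\|\phi\|_\diamond\le1}\<\phi,\gamma\>.
\]
In particular, channels have diamond norm $1$. A \emph{test} is a functional on $\Le(\Ha,\Ka)$ of the form
\[
f(\phi)=\Tr[E\,(\phi\otimes id)(\rho)],\qquad \rho\in\states(\Ha\otimes\Ha),\quad 0\le E\le I.
\]
It is nonnegative on $\Le(\Ha,\Ka)^+$. Since $\Tr[EA]\le\frac12(\|A\|_1+\Tr A)$ for Hermitian $A$, we have
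\begin{align}
f(\phi)&\le\|\phi\|_\diamond &&\text{for all }\phi,\label{eq:test1}\\
f(\phi)&\le\tfrac12\|\phi\|_\diamond &&\text{if $\phi$ is a difference of two channels.}\label{eq:test2}
\end{align}

\begin{lemma}\label{lemma:alt}
Let $\Fe\subset\Le(\Ha,\Ka)$ be nonempty, compact and convex, and let $t\ge0$. Then one of the following holds.
\begin{enumerate}
\item[(a)] $\phi\le t\beta$ for some $\phi\in\Fe$ and some $\beta\in\Ce(\Ha,\Ka)$.
\item[(b)] There is a test $f$ such that $f(\phi)>t$ for all $\phi\in\Fe$.
\end{enumerate}
\end{lemma}

\begin{proof}
In $B_h(\Ka\otimes\Ha)\times B_h(\Ha)$, consider the convex cone
\[
\Pe=\{(Y,\Tr_\Ka Z):\ Z\ge0,\ Z\ge Y\}.
\]
It is closed, because a bound on $\Tr_\Ka Z$ bounds the positive operator $Z$. If the set $\{(C(\phi),tI):\phi\in\Fe\}$ meets $\Pe$, then (a) holds: any $Z\ge0$ with $\Tr_\Ka Z=tI$ equals $tC(\beta)$ for a channel $\beta$ (an arbitrary one if $t=0$).

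Otherwise we separate the set from the cone. Write the functional as $(Y,T)\mapsto\Tr[GY]-\Tr[\sigma T]$, with $G$ and $\sigma$ Hermitian. For every $Z\ge0$, the cone contains $(-Z,0)$ and $(Z,\Tr_\Ka Z)$. Hence
\[
0\le G\le I\otimes\sigma,\qquad\text{while}\qquad \Tr[G\,C(\phi)]>t\Tr\sigma\quad\text{for all }\phi\in\Fe.
\]
These inequalities force $\sigma\ge0$ and $\sigma\ne0$, so we may rescale to $\Tr\sigma=1$. Let $R=I\otimes\sigma^{1/2}$ and $E=R^{-1}GR^{-1}$, with the inverse taken on the support. As $0\le G\le R^2$, we have $0\le E\le I$ and $G=RER$. Thus
\[
\Tr[G\,C(\phi)]=\Tr[E\,RC(\phi)R]=\Tr[E\,(\phi\otimes id)(\rho)],
\]
where $\rho=(I\otimes\sigma^{1/2})X_\Ha(I\otimes\sigma^{1/2})$ is a state. This is the test required in (b).
\end{proof}

A one-point set $\Fe$ gives the formula of \cite[Proposition 1(i)]{jencova} for the dual norm; see also \cite{krs}.

\begin{coro}\label{coro:dual}
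If $\gamma\in\Le(\Ka,\Ha)^+$, then $\|\gamma\|^\diamond=\max_{\beta\in\Ce(\Ha,\Ka)}\<\beta,\gamma\>$.
\end{coro}

\begin{proof}
Let $\|\phi\|_\diamond\le1$. For $\Fe=\{\phi\}$ and $t=1$, case (b) is excluded by (\ref{eq:test1}). So $\phi\le\beta$ for a channel $\beta$, and $\<\phi,\gamma\>\le\<\beta,\gamma\>\le\|\gamma\|^\diamond$.
\end{proof}

\subsection{The dual norm and guessing probabilities}

An ensemble $\Ee=\{\lambda_i,\sigma_i\}_{i=1}^k$ consists of states $\sigma_i$ with probabilities $\lambda_i$, and a channel acts on it state by state. Its guessing probability is
\[
P_{succ}(\Ee)=\max_M\sum_i\lambda_i\Tr[M_i\sigma_i],
\]
where $M$ runs over the POVMs, that is, $M_i\ge0$ and $\sum_iM_i=I$.

Let $d=d_\Ka$, and let $U_1,\dots,U_{d^2}$ be the Weyl unitaries $e_m\mapsto \exp(2\pi \mathrm{i}\,bm/d)\,e_{m+a}$ on $\Ka$, where $a,b,m\in\mathbb Z_d$. Summing over $b$ and then over $a$ gives $\sum_jU_jAU_j^*=d\Tr[A]I$. Put $V_j=I\otimes U_j$. If $\gamma\in\Le(\Ka,\Ha)^+$ and $\Tr C(\gamma)=1$, then
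\[
\Ee_\gamma=\{d^{-2},\ V_jC(\gamma)V_j^*\}_{j=1}^{d^2}
\]
is an ensemble on $\Ha\otimes\Ka$. Since $V_j$ acts only on the second factor, $\Ee_{\Phi\circ\gamma}=(\Phi\otimes id)(\Ee_\gamma)$ for every channel $\Phi$ with input $\Ha$. The following identity is \cite[Proposition 2]{jencova}.

\begin{lemma}\label{lemma:tele}
If $\gamma\in\Le(\Ka,\Ha)^+$ and $\Tr C(\gamma)=1$, then $\|\gamma\|^\diamond=d_\Ka P_{succ}(\Ee_\gamma)$.
\end{lemma}

\begin{proof}
A POVM $M$ succeeds on $\Ee_\gamma$ with probability $d^{-1}\Tr[Y\,C(\gamma)]$, where $Y=d^{-1}\sum_jV_j^*M_jV_j$. Here $Y\ge0$ and $\Tr_\Ka Y=d^{-1}\Tr_\Ka\sum_jM_j=I$. Every $Y$ with these two properties occurs, since $M_j=d^{-1}V_jYV_j^*$ satisfies $\sum_jM_j=(\Tr_\Ka Y)\otimes I=I$ and gives back $Y$. So $Y$ runs over the operators $C(\beta^*)$ with $\beta\in\Ce(\Ha,\Ka)$, and Corollary~\ref{coro:dual} applies.
\end{proof}

\section{The main result}

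For $\Phi\in\Ce(\Ha,\Ka)$ and $\Psi\in\Ce(\Ha,\Ka')$, the deficiency is
\[
\delta(\Phi,\Psi)=\min_{\alpha\in\Ce(\Ka',\Ka)}\|\Phi-\alpha\circ\Psi\|_\diamond,
\]
where the minimum exists by compactness.

\begin{thm}[Jen\v cov\'a \cite{jencova}]\label{thm:main}
Let $\Ha,\Ka,\Ka'$ be finite dimensional. For $\Phi\in\Ce(\Ha,\Ka)$, $\Psi\in\Ce(\Ha,\Ka')$ and $\epsilon\ge0$, these conditions are equivalent.
\begin{enumerate}
\item[(i)] $\delta(\Phi,\Psi)\le\epsilon$.
\item[(ii)] For every finite dimensional $\Ka_0$ and every $\gamma\in\Le(\Ka_0,\Ha)^+$,
\[
\|\Phi\circ\gamma\|^\diamond\le\|\Psi\circ\gamma\|^\diamond+\frac\epsilon2\|\gamma\|^\diamond.
\]
\item[(iii)] For every finite dimensional $\Ka_0$ and every ensemble $\Ee$ on $\Ha\otimes\Ka_0$,
\[
P_{succ}((\Phi\otimes id)(\Ee))\le P_{succ}((\Psi\otimes id)(\Ee))+\frac\epsilon2P_{succ}(\Ee).
\]
\end{enumerate}
They remain equivalent if (ii) and (iii) are required only for $\Ka_0=\Ka$, and (iii) only for equiprobable ensembles of $d_\Ka^2$ states.
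\end{thm}

\begin{proof}
The inequality in (ii) is homogeneous, so only maps with $\Tr C(\gamma)=1$ matter. For such a map it is, by Lemma~\ref{lemma:tele}, the inequality in (iii) for $\Ee_\gamma$. Thus (iii) implies (ii), and the restricted form of (iii) implies the restricted form of (ii).

Apply Lemma~\ref{lemma:alt} with
\[
\Fe=\{\Phi-\alpha\circ\Psi:\ \alpha\in\Ce(\Ka',\Ka)\},\qquad t=\epsilon/2.
\]
It suffices to show that (i) and (iii) hold in case (a), and that (i) and the restricted form of (ii) fail in case (b).

\medskip\noindent\emph{Case (a).} There are channels $\alpha$ and $\beta$ with
\begin{equation}\label{eq:order}
\Phi\le\alpha\circ\Psi+t\beta.
\end{equation}
The map $\alpha\circ\Psi+t\beta-\Phi$ is completely positive and multiplies traces by $t$, so it equals $t\beta'$ for a channel $\beta'$. Hence $\|\Phi-\alpha\circ\Psi\|_\diamond=t\|\beta-\beta'\|_\diamond\le\epsilon$, which gives (i).

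Given an ensemble $\Ee=\{\lambda_i,\sigma_i\}$ on $\Ha\otimes\Ka_0$ and a POVM $M$ on $\Ka\otimes\Ka_0$, put $p(\phi)=\sum_i\lambda_i\Tr[M_i(\phi\otimes id)(\sigma_i)]$. By (\ref{eq:order}),
\[
p(\Phi)\le p(\alpha\circ\Psi)+t\,p(\beta)\le P_{succ}((\Psi\otimes id)(\Ee))+tP_{succ}(\Ee),
\]
where the last step uses that $\{(\alpha^*\otimes id)(M_i)\}$ and $\{(\beta^*\otimes id)(M_i)\}$ are POVMs. Maximizing over $M$ gives (iii).

\medskip\noindent\emph{Case (b).} There is a test $f$ with $f(\Phi-\alpha\circ\Psi)>t$ for every channel $\alpha$. By (\ref{eq:test2}), $\|\Phi-\alpha\circ\Psi\|_\diamond>\epsilon$ for every $\alpha$, so (i) fails.

Write $f=\<\cdot,\gamma\>$ with $\gamma\in\Le(\Ka,\Ha)^+$. Then $\|\gamma\|^\diamond\le1$ by (\ref{eq:test1}), and Corollary~\ref{coro:dual} gives
\begin{align*}
\|\Phi\circ\gamma\|^\diamond\ge\<id,\Phi\circ\gamma\>=f(\Phi)
&>\max_{\alpha\in\Ce(\Ka',\Ka)}\<\alpha,\Psi\circ\gamma\>+t\\
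&\ge\|\Psi\circ\gamma\|^\diamond+t\|\gamma\|^\diamond.
\end{align*}
So (ii) fails with $\Ka_0=\Ka$.
\end{proof}

\begin{rem}
The proof shows that (i)--(iii) are also equivalent to the existence of channels $\alpha,\beta$ satisfying (\ref{eq:order}). This accounts for the factor $P_{succ}(\Ee)$ in (iii). The error is dominated by $\epsilon/2$ times a channel acting on the original input, and a channel cannot make $\Ee$ easier to discriminate.
\end{rem}

\section{The randomization criterion for quantum experiments}

The criterion for experiments in terms of guessing probabilities, which is the equivalence of (ii) and (iii) in \cite[Theorem 4]{jencova}, follows by the same reduction as there. Compactness can take the place of the further minimax argument used for infinite parameter sets.

\begin{coro}
Let $\Ha,\Ka$ be finite dimensional, let $\rho_\theta\in\states(\Ha)$ and $\sigma_\theta\in\states(\Ka)$ be indexed by a nonempty set $\Theta$, and let $\epsilon\ge0$. A channel $\alpha$ with $\sup_\theta\|\sigma_\theta-\alpha(\rho_\theta)\|_1\le2\epsilon$ exists if and only if
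\[
P_{succ}\Big(\Big\{\lambda_i,\sum_j\sigma_{\theta_j}\otimes\tau_i^j\Big\}\Big)\le
P_{succ}\Big(\Big\{\lambda_i,\sum_j\rho_{\theta_j}\otimes\tau_i^j\Big\}\Big)+\epsilon P_{succ}(\Ee)
\]
for all $n$, all $\theta_1,\dots,\theta_n\in\Theta$ and all ensembles $\Ee=\{\lambda_i,\sum_j|e_j\>\<e_j|\otimes\tau_i^j\}$ on $\mathbb C^n\otimes\Ka$.
\end{coro}

\begin{proof}
Fix $\theta_1,\dots,\theta_n$ and define channels with input $\mathbb C^n$ by $\Phi(A)=\sum_jA_{jj}\sigma_{\theta_j}$ and $\Psi(A)=\sum_jA_{jj}\rho_{\theta_j}$. The map $(\Phi-\alpha\circ\Psi)\otimes id$ sends a state with diagonal blocks $\tau^j$ to $\sum_j(\sigma_{\theta_j}-\alpha(\rho_{\theta_j}))\otimes\tau^j$. Hence
\[
\|\Phi-\alpha\circ\Psi\|_\diamond=\max_j\|\sigma_{\theta_j}-\alpha(\rho_{\theta_j})\|_1.
\]
Deleting the off-diagonal blocks of an ensemble on $\mathbb C^n\otimes\Ka$ changes neither output ensemble and, being a channel, does not increase $P_{succ}$. So the stated inequalities for $\theta_1,\dots,\theta_n$ amount to Theorem~\ref{thm:main}(iii) with $\Ka_0=\Ka$ and $2\epsilon$ in place of $\epsilon$. They therefore hold exactly when the compact sets
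\[
\{\alpha\in\Ce(\Ha,\Ka):\ \|\sigma_\theta-\alpha(\rho_\theta)\|_1\le2\epsilon\}
\]
for $\theta=\theta_1,\dots,\theta_n$ have a common point. The finite intersection property completes the proof.
\end{proof}

\section{Concluding remarks}

Separation is of the same strength as the minimax theorem that it replaces. The saving comes from separating pairs $(C(\phi),tI)$ rather than maps. The coefficient $\sigma$ of the second coordinate supplies the input state in the definition of the diamond norm, so the hyperplane that handles the optimization over $\alpha$ also does the work of the norm theory. As a result, the proof of Theorem~\ref{thm:main} does not need the order interval descriptions of the two unit balls from \cite{base}. Nor does it need the cyclicity of the pairing, the contractivity of the norms, the norms of classical-to-quantum maps or the stability of the diamond norm under tensoring, all of which enter the proof in \cite{jencova}.

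Lemma~\ref{lemma:alt} was applied twice, but the application in Corollary~\ref{coro:dual} serves only to identify the norm that appears in (ii). If $\|\gamma\|^\diamond$ is read as $\max_\beta\<\beta,\gamma\>$ throughout, the same argument proves the equivalence of (i) and (iii) with a single hyperplane. Finite dimension is used in the Choi representation, the compactness arguments and Lemma~\ref{lemma:tele}, and we make no claim beyond it.

\end{document}
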